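# Low-stretch multi-type spanning forests and the limits of subgraph preconditioning for magnetic Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a subgraph with a sparse Cholesky factor can precondition a nonsingular regularized magnetic Laplacian $\Delta+q\mathbb I$ on $n$ nodes. We turn any spanning tree, in linear time, into a random multi-type spanning forest (MTSF) in which an edge of tree stretch $s$ has expected magnetic stretch $O(1+s)$. As a consequence, some reweighted MTSF with $k\le n$ extra edges has condition number $O(\frac{n}{k+1}\log n\log\log n)$.

For $q=0$, this is optimal in the worst case up to the logarithmic factors, and two natural alternatives are quadratically worse. Whatever the weights, a spanning tree with $k$ extra edges can require $\Omega(n^2/(k+1)^2)$, and one determinantal forest can require $\Omega(n^2)$ with probability $0.99$.

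For $\mathrm U(d)$-connections, we prove that subgraphs of treewidth at most $2d$ achieve stretch $8(1+s)$ on every edge, and that treewidth $\Omega(d)$ can be necessary.

## 1 Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n$ nodes, $m$ edges and weights $w_e>0$. A $\mathrm U(1)$-connection attaches to each oriented edge $e=uv$ a unit complex number $\phi_e$, which is inverted when the edge is reversed. Put $\nabla_ef=f(u)-\phi_ef(v)$. For $q\ge0$, the magnetic Laplacian $\Delta_{\mathcal H}$ of $\mathcal H\subseteq\mathcal E$ is defined through the energy

$$Q_{\mathcal H}(f)=f^*(\Delta_{\mathcal H}+q\mathbb I)f=\sum_{e\in\mathcal H}w_e|\nabla_ef|^2+q\|f\|^2,$$

and $\Delta=\Delta_{\mathcal E}$. An MTSF is a spanning subgraph with at most one cycle per component. It is a *cycle-rooted spanning forest* (CRSF) if every component has a cycle.

Fanuel and Bardenet [2022] precondition $\Delta+q\mathbb I$ with MTSFs drawn from a determinantal measure. They show that $O(\log n)$ samples give a constant condition number, and that one MTSF has a Cholesky factor with $O(n)$ entries. These two guarantees do not combine. The second concerns a single forest, and at $q=0$ their $(1\pm\epsilon)$ bound for a single forest has $\epsilon>1$.

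In this paper, we determine how far the two can be combined, up to logarithmic factors. The central quantity is the *magnetic stretch* $\mathrm{st}_{\mathcal H}(e)$, the least constant, possibly infinite, such that

$$w_e|\nabla_ef|^2\le \mathrm{st}_{\mathcal H}(e)\,Q_{\mathcal H}(f)\quad\text{for all }f.\tag{1}$$

### 1.1 Outline of the paper and contributions

Section 2 reviews earlier work, and Section 3 collects elementary facts on stretch.

**Magnetic phases cost a constant factor.** Theorem 1 converts any spanning tree into an MTSF with comparable expected stretch on every edge, whenever $\Delta+q\mathbb I$ is nonsingular. It is stated in Section 4 and proved in Section 5. Theorem 2 deduces the preconditioning guarantees.

**Lower bounds.** Section 6 shows that these guarantees are nearly optimal, and that neither one determinantal sample nor an augmented spanning tree attains them. The table gives worst-case condition numbers for nonsingular $\Delta$ and $q=0$, with reweighting allowed. Here $\sigma(n)=O(\log n\log\log n)$ is the optimal average stretch of ordinary spanning trees.

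| Subgraph | Lower bound | Upper bound |
|---|---|---|
| One determinantal CRSF, with probability $0.99$ | $\Omega(n^2)$ | $O(n^2\log n)$ |
| Best spanning tree plus $k$ edges | $\Omega(n^2/(k+1)^2)$ | not studied |
| Best MTSF plus $k\le n$ edges | $\Omega(n/(k+1))$ | $O(\sigma(n)\,n/(k+1))$ |
| Best subgraph with $N$ Cholesky entries, $4n\le N\le n^2$ | $\Omega(n/\sqrt N)$ | $O(\sigma(n)\,n/\sqrt N)$ |

**Higher rank.** For $\mathrm U(d)$-connections, MTSFs fail already at $d=2$. Section 7 replaces them by subgraphs of treewidth $O(d)$, with a stretch bound independent of $d$, and gives matching examples.

### 1.2 Limitations

Our lower bounds concern subgraph preconditioners at $q=0$. They say nothing about other preconditioners. The construction of Theorem 1 takes linear time once the tree is given, but Theorems 2 and 3 are stated as existence results. We do not claim a faster linear solver, and we have not optimized constants.

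### 1.3 Notations

The resistance of an edge is $r_e=1/w_e$. Given a spanning tree $\mathcal T$, we write $\mathrm{dist}(u,v)$ for the total resistance of the tree path from $u$ to $v$. For $e=uv$, put

$$s_{\mathcal T}(e)=w_e\,\mathrm{dist}(u,v),\qquad L_e=r_e+\mathrm{dist}(u,v),$$

so that $w_eL_e=1+s_{\mathcal T}(e)$. Let $\sigma(n)\geq1$ be the least number such that every connected weighted graph with at most $n$ nodes has a spanning tree with $\sum_es_{\mathcal T}(e)\le\sigma(n)|\mathcal E|$.

A *reweighted subgraph* $\widetilde\Delta$ is the magnetic Laplacian of the same connection with arbitrary nonnegative weights. We denote by $\mathrm{cond}(\widetilde\Delta)$ the ratio of the extreme eigenvalues of $(\widetilde\Delta+q\mathbb I)^{-1}(\Delta+q\mathbb I)$, taken to be infinite if the inverse does not exist. The *fill* of $\widetilde\Delta$ is the number of structurally nonzero off-diagonal entries in its Cholesky factor, for the best ordering of the nodes.

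## 2 Related work

Low-stretch spanning trees were introduced by Alon et al. [1995], who proved $\sigma(n)=\Omega(\log n)$. Abraham and Neiman [2019] proved $\sigma(n)=O(\log n\log\log n)$. A recent preprint [Hajiaghayi, 2026] announces $O(\log n)$. Our bounds inherit such an improvement but do not rely on it. The link with preconditioning is due to Boman and Hendrickson [2001], and Spielman and Woo [2009] identified total stretch with a trace. For ordinary Laplacians, Kolla et al. [2010] add $k$ edges to such a tree and reach condition number $O(\sigma(n)n/k)$.

For signs $\phi_e=\pm1$, Boman et al. [2004] use forests with cycles and obtain condition number $O(mn)$. Signed systems also reduce to ordinary ones on a double cover [Gremban, 1996], but general phases admit no such finite cover. Kyng et al. [2016] describe low-stretch trees as having no analogue for connection Laplacians, and develop sparsified Cholesky factorization instead. Their factors have linear size and constant condition number, but do not come from subgraphs. Theorems 1 and 3 supply the missing analogue.

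For general phases, the earlier bounds that we know for very sparse subgraphs ignore the graph. Volume sampling gives total stretch $O(mn)$ [Avron and Boutsidis, 2013]. For arbitrary vectors, Jambulapati and Sidford [2021] obtain condition number $O((n/k)^2)$ with $n+k$ terms. Goreinov et al. [1997] conjectured that any $m$ real vectors contain a basis of relative condition number at most $m$. A complex version of that bound would remove $\sigma(n)$ from Theorem 2 at $k=0$. It concerns one eigenvalue, whereas total stretch controls the sum of all of them.

We borrow two techniques. Cutting at random, at a scale given by the distance to a set of terminals, comes from the 0-extension problem [Calinescu et al., 2005] and its connected variant [Englert et al., 2014]. Selecting vectors by maximizing a determinant is familiar from barycentric spanners [Awerbuch and Kleinberg, 2008]; see also the spectral spanners of Indyk et al. [2020].

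## 3 Stretch in a connection graph

Summing (1) over the edges gives

$$\Delta_{\mathcal H}+q\mathbb I\preceq\Delta+q\mathbb I\preceq\Big(1+\sum_{e\in\mathcal E}\mathrm{st}_{\mathcal H}(e)\Big)(\Delta_{\mathcal H}+q\mathbb I).\tag{2}$$

If $\Delta_{\mathcal H}+q\mathbb I$ is nonsingular, the total stretch equals $\mathrm{Tr}\big(\Delta(\Delta_{\mathcal H}+q\mathbb I)^{-1}\big)$.

**Tree gauge.** Multiplying each $f(x)$ by a unit complex number, and changing the phases accordingly, preserves stretches and condition numbers. Given $\mathcal T$, we may therefore assume that $\phi=1$ on $\mathcal T$. For $e=uv\notin\mathcal T$, the phase $\phi_e$ is then the holonomy of the cycle $\mathcal C_e$ that $e$ closes in $\mathcal T$. For every node $x$ of this cycle,

$$\nabla_ef=\big(f(u)-f(x)\big)+\phi_e\big(f(x)-f(v)\big)+(1-\phi_e)f(x).\tag{3}$$

Telescoping the first two terms and using Cauchy–Schwarz, we find

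$$|1-\phi_e|^2|f(x)|^2\le L_e\sum_{e'\in\mathcal C_e}w_{e'}|\nabla_{e'}f|^2.\tag{4}$$

An inconsistent cycle thus ties its nodes to zero through a resistance of at most $L_e/|1-\phi_e|^2$. The regularization does the same through a resistance $1/q$.

## 4 Preconditioning guarantees

The following assumption is in force in Sections 4 to 6.

**Assumption 1.** The matrix $\Delta+q\mathbb I$ is nonsingular. Equivalently, $q>0$ or some cycle has holonomy different from $1$.

### 4.1 One MTSF

**Theorem 1 (Low-stretch MTSF).** *Consider a $\mathrm U(1)$-connection satisfying Assumption 1, and any spanning tree $\mathcal T$. With $O(m)$ arithmetic operations, one can sample an MTSF $\mathcal F$ such that $\Delta_{\mathcal F}+q\mathbb I$ is always nonsingular and*

$$\mathbb E[\mathrm{st}_{\mathcal F}(e)]\le188\,\big(1+s_{\mathcal T}(e)\big)\quad\text{for all }e\in\mathcal E.$$

*If $q=0$, then $\mathcal F$ is a CRSF. In particular, some MTSF has total stretch at most $376\,\sigma(n)\,m$.*

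The forest keeps the original weights, and the tree may be chosen without looking at the connection.

### 4.2 One MTSF and a few more edges

**Theorem 2 (Condition number against fill).** *Consider a $\mathrm U(1)$-connection satisfying Assumption 1, and an integer $0\le k\le n$. Some reweighted subgraph $\widetilde\Delta$, supported on an MTSF and at most $k$ further edges, has fill at most $2n+2k^2$ and*

$$\mathrm{cond}(\widetilde\Delta)=O\big(\sigma(n)\,n/(k+1)\big).$$

For $4n\le N\le n^2$, the choice $k=\lfloor\sqrt N/2\rfloor$ gives the last upper bound of the table. In particular, linear fill is compatible with condition number $O(\sigma(n)\sqrt n)$. The deduction from Theorem 1 follows Kolla et al. [2010] and is given in Appendix A.1.

## 5 From a spanning tree to a low-stretch MTSF

### 5.1 Proof outline

A component of an MTSF can use only one cycle to tie its nodes to zero. Using many cycles therefore forces us to cut $\mathcal T$. Let $\rho(x)$ measure the resistance from $x$ to zero through the best single cycle, or through the regularization. We cut an edge near $x$ with probability $O(r_e/\rho(x))$, while keeping every node within resistance $7\rho(x)$ of zero. An edge whose tree path is cut then pays $O(\rho)$, and the two factors of $\rho$ cancel.

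### 5.2 Anchors

Root $\mathcal T$ arbitrarily and use the tree gauge. Let $\mathcal T_x$ be the subtree formed by $x$ and its descendants. An *anchor* $a$ consists of a tree path $\mathcal P_a$, with highest node $z_a$, and a price $g_a$. There are two kinds.

- If $q>0$, each node $z$ gives an anchor with $\mathcal P_a=\{z\}$ and $g_a=1/q$.
- Each $e=uv\notin\mathcal T$ with $\phi_e\ne1$ gives an anchor whose path joins $u$ to $v$, with $g_a=8L_e/|1-\phi_e|^2$.

Assumption 1 ensures that anchors exist. Since $|1-\phi_e|\le2$,

$$\mathrm{dist}(x,z_a)\le g_a/2\quad\text{for all }x\in\mathcal P_a.\tag{5}$$

Define

$$\gamma_a(x)=\mathrm{dist}(x,z_a)+g_a,\qquad\rho(x)=\min_a\gamma_a(x),\qquad\rho^\downarrow(x)=\min_{a:\,z_a\in\mathcal T_x}\gamma_a(x),$$

with $\min\emptyset=\infty$. The function $\rho$ is finite, positive and $1$-Lipschitz for $\mathrm{dist}$.

**Lemma 1.** *Suppose that $\mathcal H$ contains $\mathcal P_a$, the edge defining $a$ if there is one, and the tree path from $x$ to $z_a$. Then $|f(x)|^2\le\gamma_a(x)Q_{\mathcal H}(f)$ for all $f$.*

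*Proof.* Let $y$ be the first node of $\mathcal P_a$ on the path from $x$ to $z_a$. Let $Q_1$ be the energy of the edges between $x$ and $y$. Let $Q_2$ be $q|f(y)|^2$ for a node anchor, and the energy of the cycle edges otherwise. In both cases $|f(y)|^2\le g_aQ_2$, by (4) in the second. Hence

$$|f(x)|\le\sqrt{\mathrm{dist}(x,y)\,Q_1}+\sqrt{g_aQ_2}\le\sqrt{\gamma_a(x)(Q_1+Q_2)}.$$

Finally, $Q_1$ and $Q_2$ consist of distinct terms of $Q_{\mathcal H}(f)$. ∎

### 5.3 The algorithm

**Marking.** For a tree edge $e=xy$, put

$$\pi_e=\min\Big\{1,\frac{2r_e}{\max\{\rho(x),\rho(y)\}}\Big\}.$$

Let $\tau(x)$ be the sum of $\pi_e$ along the path from the root to $x$. Draw one uniform variable $U\in[0,1)$, and mark $xy$ if $\lfloor\tau(x)+U\rfloor\ne\lfloor\tau(y)+U\rfloor$. Then $e$ is marked with probability $\pi_e$. Moreover, $\sum\pi_e<1$ along every descending path without a mark.

**Cutting.** We assign an anchor $a(x)$ to each node, from the top down. The root receives an anchor attaining its value of $\rho^\downarrow$. A child $y$ of $x$ inherits $a(x)$, unless the following three conditions all hold:

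1. the edge $xy$ is marked;
2. the path $\mathcal P_{a(x)}$ does not meet $\mathcal T_y$;
3. $\rho^\downarrow(y)<\gamma_{a(x)}(y)$.

In that case we cut $xy$, and $y$ receives an anchor attaining $\rho^\downarrow(y)$.

**Output.** The forest $\mathcal F$ consists of the uncut tree edges and the edges defining the assigned anchors.

All nodes in a component of the cut tree share one anchor, whose path lies in the subtree of the top node of that component. By condition 2, no edge between this top node and a node of the path is cut. So each component contains the path of its anchor and receives at most one extra edge, exactly one if $q=0$. Thus $\mathcal F$ is an MTSF, and Lemma 1 applies to every $x$ with $a=a(x)$ and $\mathcal H=\mathcal F$.

The gauge, the distances to the root and all the lowest common ancestors $z_a$ take $O(m)$ operations. One upward pass gives $\rho^\downarrow$, and one downward pass gives $\rho$. Condition 2 takes constant time, because a path meets $\mathcal T_y$ exactly when one of its endpoints lies there.

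### 5.4 Every node stays close to its anchor

**Lemma 2.** *For every value of $U$ and every node $x$, we have $\gamma_{a(x)}(x)\le7\rho(x)$.*

*Proof.* Call $t$ a *checkpoint* if it is the root or the lower endpoint of a marked edge. We first show that

$$\gamma_{a(t)}(t)\le3\rho^\downarrow(t)\quad\text{at every checkpoint }t.\tag{6}$$

This is clear if $t$ receives a new anchor or if condition 3 fails. Otherwise, $t$ inherits an anchor $a$ whose path meets $\mathcal T_t$. This anchor was chosen at an ancestor $t'$ of $t$, so

$$\gamma_a(t')=\rho^\downarrow(t')\le\mathrm{dist}(t',t)+\rho^\downarrow(t).\tag{7}$$

If $z_a\in\mathcal T_t$, subtracting $\mathrm{dist}(t',t)$ gives $\gamma_a(t)\le\rho^\downarrow(t)$. If not, then $t\in\mathcal P_a$, and $z_a$ lies between $t'$ and $t$. Now (7) reads $g_a\le\mathrm{dist}(z_a,t)+\rho^\downarrow(t)$. By (5), we get $g_a\le2\rho^\downarrow(t)$ and $\gamma_a(t)\le\frac32g_a$. This proves (6).

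Next, let $b$ attain $\rho(x)$, and let $y$ be the lowest common ancestor of $x$ and $z_b$. Then

$$\mathrm{dist}(x,y)+\rho^\downarrow(y)\le\rho(x),$$

and in particular $\rho(y)\le\rho(x)$. Let $t$ be the nearest checkpoint at or above $y$, and put $h=\mathrm{dist}(t,y)$. The path from $t$ to $y$ has no mark, and $\rho\le\rho(y)+h$ along it. Therefore $2h/(\rho(y)+h)\le\sum\pi_e<1$, which gives $h<\rho(y)\leq\rho(x)$.

By condition 3, the quantity $\gamma_{a(\cdot)}(\cdot)$ grows by at most $r_e$ when we descend an edge $e$. Using (6) and $\rho^\downarrow(t)\le h+\rho^\downarrow(y)$, we conclude that

$$\gamma_{a(x)}(x)\le3\big(h+\rho^\downarrow(y)\big)+h+\mathrm{dist}(y,x)\le4h+3\rho(x)\le7\rho(x).\qquad∎$$

### 5.5 Proof of Theorem 1

Lemmas 1 and 2 give

$$|f(x)|^2\le7\rho(x)\,Q_{\mathcal F}(f)\quad\text{for all }x\text{ and }f.\tag{8}$$

In particular, $\Delta_{\mathcal F}+q\mathbb I$ is nonsingular. Fix $e=uv\in\mathcal E$, and put $\ell=\mathrm{dist}(u,v)$, $\delta=|1-\phi_e|$ and $R=\max\{\rho(u),\rho(v)\}$.

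Suppose first that the tree path of $e$ has no mark, so that it lies in $\mathcal F$. If $\delta>0$, then $e$ defines an anchor, whence $\delta^2\rho(v)\le4\ell+8L_e\le12L_e$. This bound also holds if $\delta=0$. By (8),

$$|\nabla_ef|\le|f(u)-f(v)|+\delta|f(v)|\le(1+\sqrt{84})\sqrt{L_eQ_{\mathcal F}(f)}.$$

Hence $\mathrm{st}_{\mathcal F}(e)\le104\,w_eL_e$ in this case.

The path carries a mark with probability at most $3\ell/R$. This is trivial if $R\le3\ell$. Otherwise $\rho\ge R-\ell\ge2R/3$ along the path, and a union bound applies. Whatever the marks, (8) and $|\nabla_ef|\le|f(u)|+|f(v)|$ give $\mathrm{st}_{\mathcal F}(e)\le28\,w_eR$. Altogether,

$$\mathbb E[\mathrm{st}_{\mathcal F}(e)]\le104\,w_eL_e+\frac{3\ell}{R}\cdot28\,w_eR\le188\,w_eL_e.\qquad∎$$

## 6 Lower bounds

In this section $q=0$. Whenever $\kappa=\mathrm{cond}(\widetilde\Delta)$ is finite, we rescale the weights so that

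$$\widetilde\Delta\preceq\Delta\preceq\kappa\widetilde\Delta.\tag{9}$$

All cycles in our examples have holonomy angle in $[-\pi/2,\pi/2]$. They are thus weakly inconsistent, which is the regime where the sampler of Fanuel and Bardenet [2022] is exact.

### 6.1 Optimality of Theorems 1 and 2

Given a connected weighted graph $\mathcal G_0$ with trivial phases, form $\mathcal G_0^+$ by attaching at one node a triangle with two new nodes and holonomy $\mathrm i$. On functions that vanish on the triangle, the magnetic energy of any reweighted subgraph is its ordinary Laplacian energy on $\mathcal G_0$. Up to an additive constant, every function on $\mathcal G_0$ arises in this way. Inequalities between magnetic energies on $\mathcal G_0^+$ therefore imply the same inequalities between ordinary energies on $\mathcal G_0$.

**Proposition 1.**

*(i) The least total stretch of an MTSF of $\mathcal G_0^+$ is at least that of a spanning tree of $\mathcal G_0$.*

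*(ii) If $\mathcal G_0$ is the unit-weight complete graph on $p$ nodes, every reweighted subgraph of $\mathcal G_0^+$ of treewidth at most $s-1$ has condition number at least $(p-s)/(2s)$.*

*Proof.* (i) If the total stretch of $\mathcal F$ is finite, then $\Delta_{\mathcal F}$ is nonsingular by (2). Every component then contains an inconsistent cycle, so $\mathcal F$ is the triangle together with a spanning tree $\mathcal T$ of $\mathcal G_0$. Test (1) on the potential of a unit current in $\mathcal T$ between the endpoints of $e$. This gives $\mathrm{st}_{\mathcal F}(e)\ge s_{\mathcal T}(e)$.

(ii) We use a standard separator argument. By (9), the reweighted degrees within $\mathcal G_0$ are at most $p$. The treewidth bound gives a set of at most $s$ nodes whose removal splits the subgraph on $\mathcal G_0$ into components of at most $p/2$ nodes. The indicators of these components have total reweighted energy at most $sp$. Their total energy in the complete graph is at least $(p-s)p/2$. ∎

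By (i), the bound $O(\sigma(n)m)$ of Theorem 1 is optimal up to a constant factor.

An MTSF with $k$ extra edges has treewidth at most $k+2$. A graph with fill $N$ lies in a chordal graph with $N$ edges, so its treewidth is at most $\sqrt{2N}$. Together with $\kappa\ge1$, part (ii) gives the last two lower bounds of the table.

### 6.2 Spanning trees cannot replace MTSFs

For $p\ge3$ and $0<\delta\le\sqrt2$, define the *necklace* $\mathcal N(p,\delta)$ as follows. Take a ring of $p$ nodes with holonomy $\mathrm i$. Attach at each ring node a triangle with two new nodes and a holonomy $h$ satisfying $|1-h|=\delta$. All weights are $1$, and $n=3p$.

The only cycles are the ring and the triangles. Degrees are at most $4$, so the diagonal entries in (9) show that all weights of $\widetilde\Delta$ are at most $4$.

**Proposition 2.** *On $\mathcal N(p,\sqrt2)$, every reweighted subgraph with at most $k$ independent cycles, such as a spanning tree with $k$ extra edges, satisfies*

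$$\mathrm{cond}(\widetilde\Delta)\ge\frac{n^2}{180\,(k+1)^2}.$$

*Proof.* We may assume $k+1<p$, since the bound is otherwise below $1$. At most $k$ triangles are kept whole. Remove $k+1$ ring nodes, including those at which these triangles are attached. One of the remaining arcs, say $x_1,\dots,x_{b-1}$, has $b\ge p/(k+1)$.

In each triangle along this arc, select an edge that is missing from the subgraph. Choose a gauge that is trivial on the arc and on the other two edges of each of these triangles. Let $f=\sin(\pi j/b)$ on the triangle at $x_j$, and $f=0$ elsewhere. Put $A=\sum_j\sin^2(\pi j/b)$.

The selected edges give $f^*\Delta f\ge2A$. Only ring edges contribute to $f^*\widetilde\Delta f$, and $f$ is the first Dirichlet eigenfunction of the arc. Hence

$$f^*\widetilde\Delta f\le4\cdot4\sin^2\Big(\frac{\pi}{2b}\Big)A\le\frac{4\pi^2A}{b^2}.$$

Thus $\kappa\ge b^2/(2\pi^2)\ge n^2/(18\pi^2(k+1)^2)$. ∎

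In particular, a connected subgraph with $n+k$ edges cannot satisfy the bound of Theorem 2 in general.

### 6.3 One determinantal forest is quadratically worse

At $q=0$, the determinantal measure gives a CRSF a probability proportional to $\prod_ew_e\prod_{\text{cycles}}|1-\mathrm{hol}|^2$ [Kenyon, 2011]. Fanuel and Bardenet [2022] give each sampled edge the weight $w_e/l(e)$, where $l(e)$ is its inclusion probability.

**Proposition 3.** *Let $q=0$ and $\eta\in(0,1)$, and let $\mathcal F$ be a determinantal CRSF.*

*(i) Take the necklace with $p\geq3$, $p^2\ge3/\eta$ and $\delta^2=6/(\eta p^2)$. With probability at least $1-\eta$, every reweighting of $\mathcal F$ has condition number at least $\eta n^2/216$. The same graph has a CRSF with condition number at most $4+9/\eta$.*

*(ii) On every graph satisfying Assumption 1, the weights $w_e/l(e)$ give condition number $O(\eta^{-1}n^2\log(n/\eta))$ with probability at least $1-\eta$.*

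*Proof of (i).* The CRSFs that contain the ring keep two edges of each triangle, so their total weight is $2\cdot3^p$. Those that keep exactly one whole triangle and omit exactly one ring edge have total weight $p^2\,3^{p-1}\delta^2$. So $\mathcal F$ contains the ring with probability at most $6/(p^2\delta^2)=\eta$.

Suppose that it does not, and take a component $\mathcal X$ of $\mathcal F$. Its only cycle is a triangle. Let $f$ vanish outside $\mathcal X$, have modulus $1$ on $\mathcal X$, and satisfy $\nabla f=0$ on a spanning tree of $\mathcal X$. Only one edge of $\mathcal F$ carries energy, and $f^*\widetilde\Delta f\le4\delta^2$.

If $\mathcal X$ misses a ring node, a ring edge leaving $\mathcal X$ contributes $1$ to $f^*\Delta f$. Otherwise, the unique omitted ring edge contributes $|1-\mathrm i|^2=2$. In both cases $\kappa\ge1/(4\delta^2)=\eta n^2/216$.

For the last claim, let $\mathcal F_0$ consist of the ring and all edges incident to it. By (4), $|f(x)|^2\le\frac p2Q_{\mathcal F_0}(f)$ at every ring node $x$. By (3), the omitted edge $uv$ of the triangle at $x$ satisfies

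$$|\nabla_{uv}f|^2\le3\big(|\nabla_{xu}f|^2+|\nabla_{xv}f|^2+\delta^2|f(x)|^2\big).$$

Summing over the triangles gives $\Delta\preceq(4+\frac32\delta^2p^2)\Delta_{\mathcal F_0}=(4+9/\eta)\Delta_{\mathcal F_0}$. ∎

Part (ii) shows that the exponent $2$ is sharp. It combines known estimates and is proved in Appendix A.2.

## 7 Connections of higher rank

Now let $\phi_e\in\mathrm U(d)$ and $f:\mathcal V\to\mathbb C^d$, with $|\cdot|$ the Euclidean norm. Definition (1), inequality (2), the tree gauge and identity (3) are unchanged. We no longer need Assumption 1.

Theorem 1 fails for $d=2$. Take $q=0$ and a diagonal connection on the necklace. Let the first coordinate be $\mathcal N(p,\sqrt2)$, and let the ring be the only inconsistent cycle in the second. An MTSF of finite total stretch must then be connected, with the ring as its only cycle. By Proposition 2 and (2), its total stretch is $\Omega(n^2)$.

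We therefore keep the whole tree and limit how much the added cycles overlap. The *load* of $\mathcal H\supseteq\mathcal T$ is the largest number of cycles $\mathcal C_e$, $e\in\mathcal H\setminus\mathcal T$, that pass through one node.

Load $c$ implies treewidth at most $c+1$. Indeed, fix one endpoint of each added edge. Place in the bag of $x$ the node $x$, its parent, and the fixed endpoints of the added edges whose cycles contain $x$. These bags form a tree decomposition. The Cholesky factor thus has at most $(c+1)n$ off-diagonal $d\times d$ blocks.

### 7.1 A dimension-free stretch bound

**Theorem 3.** *Consider a $\mathrm U(d)$-connection, $q\ge0$, a spanning tree $\mathcal T$ and an integer $c\ge d$. Some $\mathcal H\supseteq\mathcal T$ of load at most $c$ satisfies*

$$\mathrm{st}_{\mathcal H}(e)\le K\big(1+s_{\mathcal T}(e)\big)\quad\text{for all }e\in\mathcal E,\qquad K=2\Big(\frac{c+1}{c+1-d}\Big)^2.$$

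*In particular, $c=2d-1$ gives treewidth at most $2d$ and $K=8$.*

*Proof.* Stretch decreases with $q$, so take $q=0$. Use the tree gauge and fix $\varepsilon>0$. Given a subspace $Y_e\subseteq\mathbb C^d$ for each $e\notin\mathcal T$, with orthogonal projector $P_e$, define the positive definite form

$$M(f)=\varepsilon\|f\|^2+Q_{\mathcal T}(f)+\sum_{e\notin\mathcal T}|P_e\nabla_ef|^2/L_e.$$

By compactness, we can choose the subspaces so as to maximize

$$\det M\,/\,(1+K)^{\sum_e\dim Y_e}.$$

Let $\mathcal H=\mathcal T\cup\{e:Y_e\ne0\}$. Since $1/L_e\le w_e$, we have $M(f)\le\varepsilon\|f\|^2+Q_{\mathcal H}(f)$. We shall use the matrix determinant lemma: for a linear functional $\lambda$ and a positive definite form $M'$,

$$\frac{\det(M'+|\lambda|^2)}{\det M'}=1+\max_{f\neq0}\frac{|\lambda(f)|^2}{M'(f)}.\tag{10}$$

**Stretch.** Edges of $\mathcal H$ have stretch at most $1$. For $e\notin\mathcal H$, replacing $Y_e=0$ by a line cannot increase the objective. Applying (10) to every line gives

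$$|\nabla_ef|^2\le KL_e\big(\varepsilon\|f\|^2+Q_{\mathcal H}(f)\big).\tag{11}$$

**Load.** Suppose that the cycles of $t=c+1$ edges $e_1,\dots,e_t\in\mathcal H\setminus\mathcal T$ contain the same node $x$. Choose unit vectors $y_j\in Y_{e_j}$, and put

$$\lambda_j(f)=y_j^*\nabla_{e_j}f/\sqrt{L_{e_j}},\qquad M_j=M-|\lambda_j|^2.$$

Replacing $Y_{e_j}$ by $Y_{e_j}\cap y_j^\perp$ cannot increase the objective either. By (10),

$$\max_{f\ne0}|\lambda_j(f)|^2/M_j(f)\ge K.\tag{12}$$

Let $Df$ stack the vectors $\sqrt{w_e}\,\nabla_ef$ for $e\in\mathcal T$, so that $\|Df\|^2=Q_{\mathcal T}(f)$. By (3),

$$\lambda_j(f)=a_j^{\top}f(x)+b_j^{\top}Df$$

for some $a_j\in\mathbb C^d$ and some vector $b_j$. Here $\|b_j\|^2$ is the resistance of the tree path of $e_j$ divided by $L_{e_j}$, so $\|b_j\|\le1$. Let $B$ be the matrix with columns $b_j$.

Let $\Pi$ be the orthogonal projector of $\mathbb C^t$ onto $\{\alpha:\sum_j\alpha_ja_j=0\}$. Its rank $\nu$ is at least $t-d$. Combining the $\lambda_j$ according to the $i$-th column of $\Pi$ cancels $f(x)$:

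$$\Pi_{ii}\lambda_i(f)=(B\Pi_{:i})^{\top}Df-\sum_{j\ne i}\Pi_{ji}\lambda_j(f).$$

We have $\sum_{j\ne i}|\Pi_{ji}|^2=\Pi_{ii}-\Pi_{ii}^2$ and $\|Df\|^2+\sum_{j\ne i}|\lambda_j(f)|^2\le M_i(f)$. Cauchy–Schwarz and (12) therefore give

$$(K+1)\Pi_{ii}^2\le\|B\Pi_{:i}\|^2+\Pi_{ii}.$$

Now sum over $i$. Since $\sum_i\Pi_{ii}^2\ge\nu^2/t$ and $\|B\Pi\|_F^2\le\|B\|_F^2\le t$, we obtain $(K+1)\nu^2/t\le t+\nu\le2t$. Hence $K+1\le2t^2/(t-d)^2=K$, a contradiction.

Finally, there are finitely many subgraphs, so the same $\mathcal H$ occurs along a sequence $\varepsilon\to0$. Passing to the limit in (11) completes the proof. ∎

### 7.2 Matching examples

**Proposition 4.** *Let $q=0$.*

*(i) There are $\mathrm U(d)$-connection graphs on which finite stretch requires treewidth $\Omega(d)$. There are also examples where it requires load at least $d$.*

*(ii) For all $c\ge d$, there is an $\mathrm{SO}(d)$-connection graph with a spanning tree $\mathcal T$ such that $s_{\mathcal T}\le2$, while every $\mathcal H\supseteq\mathcal T$ of load at most $c$ leaves an edge with stretch at least $K/34$.*

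*Proof.* (i) Choose up to $d$ edges of any graph. Put on the $j$-th of them the reflection of the $j$-th coordinate, and put the identity on all other edges. The constant function equal to the $j$-th basis vector has energy only on the $j$-th chosen edge. Finite stretch thus forces $\mathcal H$ to contain every chosen edge.

For the first claim, choose all edges of a cubic expander with $\Theta(d)$ edges, whose treewidth is $\Omega(d)$. For the second, take $d$ triangles sharing a node, let $\mathcal T$ be the star at that node, and choose the $d$ remaining edges.

(ii) Put $t=c+1$ and $s=t-d\ge1$. Split $\{1,\dots,t\}$ as evenly as possible into $s+1$ groups. Their sizes satisfy $t_g\ge\lfloor t/(s+1)\rfloor\ge t/(4s)$ and $\sum_g(t_g-1)=d-1$. We can thus decompose $\mathbb R^d$ orthogonally into the line of a unit vector $y$ and subspaces $W_g$ of dimension $t_g-1$. For the indices $j$ in group $g$, let the vectors $a_j$ be a basis of $W_g$ together with the negative of its sum.

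The tree has a root $v$, one child $u_g$ per group, and one child $x_j$ of $u_g$ for each $j$ in group $g$. Add the edges $e_j=x_jv$, with

$$\phi_{e_j}=\exp\big(\varepsilon(ya_j^{\top}-a_jy^{\top})\big).$$

All weights are $1$. Every cycle $\mathcal C_{e_j}$ contains $v$, so $\mathcal H$ omits some $e_i$, say in group $g$.

Choose $z\in W_g$ with $a_j^{\top}z=1$ for all $j\ne i$ in this group. Then $a_i^{\top}z=1-t_g$. Let $f=z/\varepsilon+y$ on $u_g$ and its children, and $f=z/\varepsilon$ elsewhere. We have $Q_{\mathcal T}(f)=1$. As $\varepsilon\to0$, we have $\nabla_{e_j}f\to0$ for all $j\ne i$, whereas $\nabla_{e_i}f\to t_gy$. There are finitely many $i$, so one small $\varepsilon$ ensures $\mathrm{st}_{\mathcal H}(e_i)\ge t^2/(17s^2)=K/34$ in every case. ∎

## 8 Discussion

For $\mathrm U(1)$-connections, MTSFs have the same worst-case stretch as spanning trees have for ordinary graphs, up to a constant. Fanuel and Bardenet [2022] found that spanning trees often match MTSFs in experiments, and suggested studying graphs that favour many cycles. Proposition 2 gives such a graph and a provable separation. Proposition 3 shows that, when only one forest is used, the determinantal measure can be far from the best way to choose it.

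Two algorithmic questions remain. One is whether the subgraph of Theorem 3 can be found in nearly linear time. The other is whether recursive use of Theorem 1 improves on the solver of Kyng et al. [2016].

## A Deferred proofs

### A.1 Proof of Theorem 2

We use two published results on real matrices.

**Fact 1** [de Carli Silva et al., 2016]. Let $A$ be a sum of positive semidefinite $p\times p$ matrices. Some nonnegative combination $A'$ of $O(p)$ of them satisfies $A\preceq A'\preceq2A$.

**Fact 2** [Kolla et al., 2010, Theorem 3.3]. Let $X+\sum_iY_i=\mathbb I$, where $X\succ0$ and the $Y_i\succeq0$ have rank one. Let $\lambda$ be the $(h+1)$-th smallest eigenvalue of $X$. Let $J$ be an integer with $J>8h$ and $J\ge\mathrm{Tr}(\mathbb I-X)$. There are weights $y_i\ge0$, at most $J$ of them nonzero, such that $c_1\lambda\mathbb I\preceq X+\sum_iy_iY_i\preceq c_2\mathbb I$. Here $c_1,c_2>0$ are absolute constants.

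View the energies as quadratic forms on $\mathbb R^{2n}$. Fact 1 gives a reweighted subgraph $\Delta'$ with $O(n)$ edges and $\Delta\preceq\Delta'\preceq2\Delta$. Each of its components satisfies Assumption 1. Applying Theorem 1 to each component, we get an MTSF $\mathcal F$ such that $A=\Delta'_{\mathcal F}+q\mathbb I$ satisfies

$$\mathrm{Tr}(\Delta'A^{-1})\le S=C\sigma(n)n,$$

where $C\ge1$ is an absolute constant. If $k<33$, inequality (2) gives the required condition number.

Otherwise, put $j=\lfloor k/33\rfloor$ and $M=A+(j/S)\Delta'$. Then

$$(j/S)(\Delta'+q\mathbb I)\preceq M\preceq2(\Delta'+q\mathbb I).$$

Split each edge term of $(j/S)\Delta'$ into two real rank-one forms, proportional to $(\mathrm{Re}\,\nabla_ef)^2$ and $(\mathrm{Im}\,\nabla_ef)^2$. Let $X=M^{-1/2}AM^{-1/2}$. The real trace of $\mathbb I-X\succeq0$ is at most $2j$, so at most $4j$ eigenvalues of $X$ lie below $1/2$.

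Apply Fact 2 with $h=4j$ and $J=33j$. It gives a form within constant factors of $M$, made of $A$ and at most $k$ real terms. Averaging its values at $f$ and $\mathrm if$ preserves these bounds and turns each real term into a multiple of $|\nabla_ef|^2$. The result is $\widetilde\Delta+q\mathbb I$, with $\mathrm{cond}(\widetilde\Delta)=O(S/j)$.

It remains to bound the fill. Define the *excess* of a graph as the sum, over its components, of $\max\{0,\#\text{edges}-\#\text{nodes}\}$. The support of $\widetilde\Delta$ has excess at most $k$. Eliminating a node of degree at most two creates at most two off-diagonal entries and does not increase the excess. Once all degrees are at least three, at most $2k$ nodes remain, and they contribute at most $2k^2$ entries. ∎

### A.2 Proof of Proposition 3(ii)

Write $\Delta=\sum_eb_eb_e^*$ with one term per edge, and let $\psi_e=\Delta^{-1/2}b_e$. The Gram matrix $\Gamma$ of the $\psi_e$ is a projector of rank $n$. It is the kernel of the determinantal measure, so $l(e)=\Gamma_{ee}$ and $\Pr(\mathcal F)=\det\Gamma_{\mathcal F}$. We must bound the ratio of the extreme eigenvalues of

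$$Z=\sum_{e\in\mathcal F}\psi_e\psi_e^*/l(e).$$

For the least eigenvalue, we follow the volume sampling computation of Avron and Boutsidis [2013]. The matrix $Z$ has the same spectrum as $\big(\Gamma_{ee'}/\sqrt{l(e)l(e')}\big)_{e,e'\in\mathcal F}$. Cramer's rule gives

$$\mathrm{Tr}\,Z^{-1}=\sum_{e\in\mathcal F}l(e)\,\frac{\det\Gamma_{\mathcal F\setminus e}}{\det\Gamma_{\mathcal F}},\qquad\text{so}\qquad\mathbb E[\mathrm{Tr}\,Z^{-1}]\le\sum_el(e)\sum_{|\mathcal S|=n-1}\det\Gamma_{\mathcal S}=n^2.$$

For the largest eigenvalue, we use Lemma 2 of Fanuel and Bardenet [2022], which follows Kaufman et al. [2022], with $r=1$, $d_{\rm inf}=2$ and $\theta=1/37$. It applies to a sum $Z$, over a projection determinantal process, of positive semidefinite $n\times n$ matrices of norm at most $1$. When $\mathbb E[Z]=\mathbb I$, it states that $\mathbb E[\mathrm{Tr}\exp(Z/37)]\le ne^{3/74}$.

Apply Markov's inequality to both estimates. With probability at least $1-\eta$, we have $\lambda_{\min}(Z)\ge\eta/(2n^2)$ and $\lambda_{\max}(Z)\le\frac32+37\log(2n/\eta)$. ∎
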